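\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Saddle-Point Theorem for\\
Linear-Quadratic Zero-Sum Stochastic Differential Games\\
with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Yu and Yue on
feedback saddle points of linear-quadratic (LQ) zero-sum stochastic
differential games with partial observation. The assumptions are theirs:
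deterministic coefficients, additive noise, one non-degenerate observation
shared by the players, controls adapted also to the uncontrolled
observation, a definiteness condition on the control weight, and a solvable
game Riccati equation. We write down the estimation error first, by a linear
equation that contains no control, and verify it by two covariance
computations. Conditioning the state then amounts to subtracting this error,
and each conditional mean-field closed loop becomes an ordinary linear
equation. No filtering theorem and no theory of conditional mean-field
equations is invoked.
\end{abstract}

\section{Introduction}

In a zero-sum differential game, a strategy describes how one player reacts
to the other. Elliott and Kalton \cite{EK} formalized this by
non-anticipative strategies, which Fleming and Souganidis \cite{FS} carried
over to stochastic games. For LQ games with complete information, Yu
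\cite{Y} and Tian et al.\ \cite{TYZ} obtained saddle points made of an
explicit feedback law, which reads the opponent's control, and an implicit
one, which reads only the state. For players who share a noisy measurement
of the state, Ba\c sar \cite{Ba} discussed to what extent certainty
equivalence holds.

Yu and Yue \cite{YY} extended the explicit and implicit laws to the
following partially observed game. Under the control $u=(u_1,u_2)$, the
state and the observation are
\begin{align}
\dd x^u&=(Ax^u+Bu+b)\,\dd t+C\,\dd W+\bar C\,\dd\bar W, & x^u(0)&=a,\label{sys}\\
\dd y^u&=(Hx^u+h)\,\dd t+K\,\dd W, & y^u(0)&=0.\label{obs}
\end{align}
Player 1 chooses $u_1$ to maximize, and Player 2 chooses $u_2$ to minimize,
\begin{equation}\label{J}
J(u):=\frac12\,\E\Big\{\langle Gx^u(T),x^u(T)\rangle+2\langle g,x^u(T)\rangle
+\int_0^T\ell(x^u,u)\,\dd t\Big\},
\end{equation}
where
\[
\ell(x,u):=\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle
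+2\langle q,x\rangle+2\langle\rho,u\rangle .
\]
Admissible controls are adapted to both $y^u$ and $y^0$. Suppose that
$K^{-1}$ is bounded, that the block $R_{11}$ of $R$ is uniformly negative
definite with a uniformly positive definite Schur complement, and that the
Riccati equation of the game is solvable. The main result
\cite[Theorem 5.2]{YY} then gives a saddle point in explicit-implicit
feedback law form, together with its value. Our aim is to prove this result,
with no change of hypotheses or conclusion, by a simpler argument.

The only earlier proof known to us is the original one. Besides completing
the square, it rests on two substantial imported results.

The first is the Kalman--Bucy theorem \cite{KB} with correlated noises,
including the fact that the innovation is a Brownian motion. It is stated in
\cite{YY} with a reference to Bensoussan \cite[Proposition 9.1]{Be}. Sun and
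Xiong \cite{SX} derive the filter for the system \eqref{sys}--\eqref{obs},
and for a wider class of controls, from L\'evy's characterization and the
Fujisaki--Kallianpur--Kunita representation theorem. They obtain the
equation of the estimation error as a corollary.

The second is the well-posedness theorem of Carmona and Zhu
\cite[Proposition 7.2]{CZ} for conditional mean-field stochastic
differential equations (CMF-SDEs). It is used because the feedback laws act
on a conditional expectation of the unknown state.

We avoid both results by taking the error equation as a definition. The
proof then has three features.
\begin{itemize}
\item Filtering reduces to two linear ordinary differential equations (ODEs)
for second moments. We use no martingale representation, and we never need
the innovation to be a Brownian motion.
\item With $e$ the error process, the conditional expectation of the state
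is $x-e$. This substitution solves every CMF-SDE of the problem by variation
of constants.
\item One pair of linear equations, \eqref{z} and \eqref{y} below,
identifies the filter, solves the closed loops, and proves that the saddle
control is admissible.
\end{itemize}
Apart from basic ODE theory, the tools are It\^o's calculus and the
independence of uncorrelated jointly Gaussian variables.

The individual devices are classical. Characterizing the filter by the
orthogonality of its error goes back to \cite{KB}; see also Davis \cite{Da}.
Eliminating the innovation to show that a feedback control is adapted to its
own observation is a device of Kushner, described by Georgiou and Lindquist
\cite[Section II, Example 2]{GL} and also used in \cite{YY}. The splitting
of the cost belongs to the separation principle \cite{Wo,SX}, and the
algebra in Section \ref{sec:saddle} is that of \cite{Y,YY}. Our contribution
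is the arrangement that makes these devices sufficient.

Section \ref{sec:spaces} fixes the notation, and Section \ref{sec:form}
states the problem. Section \ref{sec:filter} constructs the error and solves
the closed loops. Section \ref{sec:saddle} proves the theorem, and Section
\ref{sec:concl} concludes.

\section{Spaces and conventions}\label{sec:spaces}

Fix $T>0$. Let $W$ and $\bar W$ be independent standard Brownian motions of
dimensions $d$ and $\bar d$ on a complete probability space, and let $\F$ be
the filtration they generate. We write $\mathbb S^n$ for the symmetric
$n\times n$ matrices. For a sub-filtration $\mathbb G$ of $\F$, we use the
following spaces.
\begin{itemize}
\item $L^p(0,T;\R^n)$ is the Lebesgue space of deterministic functions.
\item $L^2_{\mathbb G}(0,T;\R^n)$ contains the $\mathbb G$-progressive
processes $f$ with $\E\int_0^T|f|^2\,\dd t<\infty$.
\item $L^2_{\mathbb G}(\Omega;C(0,T;\R^n))$ contains the continuous
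$\mathbb G$-adapted processes $f$ with $\E\sup_t|f(t)|^2<\infty$.
\end{itemize}
As usual, all filtrations contain the null sets, deterministic coefficients
are taken in Borel versions, and processes of conditional expectations are
taken in progressive versions. The argument $t$ is mostly omitted.

We shall use variation of constants in the following form. Let $Y$ be an
It\^o process, let $M$ and $N$ be bounded and deterministic, and let $f$ be
progressive with integrable paths. For deterministic $z(0)$, the only
solution of $\dd z=(Mz+f)\,\dd t+N\,\dd Y$ is
\begin{equation}\label{voc}
z(t)=\Psi(t)\Big\{z(0)+\int_0^t\Psi^{-1}(f\,\dd s+N\,\dd Y)\Big\},
\qquad \dot\Psi=M\Psi,\quad\Psi(0)=I.
\end{equation}
If $f$ and $Y$ are $\mathbb G$-progressive, then so is $z$. Indeed,
$\Psi^{-1}N$ is a bounded a.e.\ limit of step functions, so
$\int_0^t\Psi^{-1}N\,\dd Y$ is a limit in probability of linear combinations
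of increments of $Y$ on $[0,t]$.

\section{Problem formulation}\label{sec:form}

The state takes values in $\R^n$, the observation in $\R^d$, and the control
in $\R^k=\R^{k_1}\times\R^{k_2}$. All data are deterministic. We assume that
$a,g\in\R^n$ and $G\in\mathbb S^n$; that $A,B,C,\bar C,H,K,Q,S,R$ are bounded
and measurable, with $Q$ and $R$ symmetric; and that $b,h,q\in L^1$ and
$\rho\in L^2$. Subscripts $1,2$ denote the blocks belonging to the two
players, so that
\[
R=\begin{pmatrix}R_{11}&R_{21}^\top\\R_{21}&R_{22}\end{pmatrix}.
\]

For $u\in L^2_\F(0,T;\R^k)$, let $\F^u=\{\mathcal F^u_t\}$ be the filtration
generated by $y^u$. In particular, $\F^0$ belongs to the control $u=0$. The
admissible controls are
\[
\mathscr U:=\{u\in L^2_{\F^0}(0,T;\R^k)\mid u\text{ is }\F^u\text{-progressive}\}.
\]

Let $\varphi_1:[0,T]\times\R^n\times\R^{k_2}\to\R^{k_1}$ and
$\psi_2:[0,T]\times\R^n\to\R^{k_2}$ be Borel mappings. Consider the CMF-SDE
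\begin{equation}\label{cmf}
\dd x=(Ax+Bu+b)\,\dd t+C\,\dd W+\bar C\,\dd\bar W,\qquad x(0)=a,\qquad
\widehat x(t):=\E[x(t)\,|\,\mathcal F^0_t],
\end{equation}
closed by one of the three rules
\begin{align}
u&=\big(\varphi_1(\widehat x,u_2),\,u_2\big), &&
u_2\in L^2_{\F^0}(0,T;\R^{k_2})\text{ given},\label{L1}\\
u&=\big(u_1,\,\psi_2(\widehat x)\big), &&
u_1\in L^2_{\F^0}(0,T;\R^{k_1})\text{ given},\label{L2}\\
u&=\big(\varphi_1(\widehat x,\psi_2(\widehat x)),\,\psi_2(\widehat x)\big).\label{L3}
\end{align}
We call a rule \emph{well posed} if \eqref{cmf} then has exactly one
solution in $L^2_\F(\Omega;C(0,T;\R^n))$. The controls induced by
\eqref{L1}, \eqref{L2} and \eqref{L3} are denoted by $u^{\varphi_1,u_2}$,
$u^{u_1,\psi_2}$ and $u^{\varphi_1,\psi_2}$. The next two definitions
restate \cite[Definitions 3.3 and 3.4]{YY}.

\begin{definition}\label{def:law}
(i) The mapping $\varphi_1$ is an \emph{explicit feedback law} if \eqref{L1}
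is well posed for every $u_2$ and the set
$\mathscr U_2[\varphi_1]:=\{u_2\mid u^{\varphi_1,u_2}\in\mathscr U\}$ is not
empty.

(ii) The mapping $\psi_2$ is an \emph{implicit feedback law} if \eqref{L2}
is well posed for every $u_1$ and the set
$\mathscr U_1[\psi_2]:=\{u_1\mid u^{u_1,\psi_2}\in\mathscr U\}$ is not empty.

(iii) Two such laws form an \emph{explicit-implicit pair} if \eqref{L3} is
well posed and $u^{\varphi_1,\psi_2}\in\mathscr U$.
\end{definition}

\begin{definition}
An explicit-implicit pair $(\varphi_1,\psi_2)$ is a \emph{saddle point} if
\begin{equation}\label{sp}
J(u^{\varphi_1,\psi_2})=\inf_{u_2\in\mathscr U_2[\varphi_1]}J(u^{\varphi_1,u_2})
=\sup_{u_1\in\mathscr U_1[\psi_2]}J(u^{u_1,\psi_2}).
\end{equation}
Exchanging the players and replacing $J$ by $-J$ defines saddle points in
implicit-explicit form.
\end{definition}

\section{Filtering and closed loops}\label{sec:filter}

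\noindent\textbf{Assumption (H1)} $K(t)$ is invertible and $K^{-1}$ is
bounded on $[0,T]$.
\medskip

Put $\bar H:=K^{-1}H$, and consider the Riccati equation in $\mathbb S^n$
\begin{equation}\label{Sigma}
\dot\Sigma=(A-C\bar H)\Sigma+\Sigma(A-C\bar H)^\top
-\Sigma\bar H^\top\bar H\Sigma+\bar C\bar C^\top,\qquad\Sigma(0)=0.
\end{equation}
With $D:=C+\Sigma\bar H^\top$ and $F:=A-D\bar H$, \emph{define} two
processes, neither of which involves a control, by
\begin{equation}\label{eV}
\dd e=Fe\,\dd t-\Sigma\bar H^\top\dd W+\bar C\,\dd\bar W,\qquad
\dd V=\bar He\,\dd t+\dd W,\qquad e(0)=0,\quad V(0)=0.
\end{equation}
Let $\F^V=\{\mathcal F^V_t\}$ be the filtration generated by $V$.

\begin{lemma}\label{lem:e}
Under (H1), equation \eqref{Sigma} has a unique solution on $[0,T]$. For
each $t$, the vector $e(t)$ has mean zero and covariance $\Sigma(t)$, and is
independent of $\mathcal F^V_t$.
\end{lemma}

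\begin{proof}
Equation \eqref{Sigma} has a unique maximal solution, and $e$ is defined as
long as this solution exists. By It\^o's formula, $X:=\E[ee^\top]$ solves
the linear ODE
\[
\dot X=FX+XF^\top+\Sigma\bar H^\top\bar H\Sigma+\bar C\bar C^\top,\qquad X(0)=0.
\]
Since $F=A-C\bar H-\Sigma\bar H^\top\bar H$, equation \eqref{Sigma} says
that $\Sigma$ solves it too. Hence $\Sigma=X\geq0$. Taking traces in
\eqref{Sigma} now gives $\frac{\dd}{\dd t}\tr\Sigma\leq c(1+\tr\Sigma)$ for
a constant $c$. So $\Sigma$ stays bounded and exists on $[0,T]$.

Fix $s$ and put $Z(t):=\E[e(t)V(t\wedge s)^\top]$. It\^o's formula gives
\[
\dot Z=FZ+\mathbf 1_{[0,s]}\big(X\bar H^\top-\Sigma\bar H^\top\big)=FZ,
\qquad Z(0)=0.
\]
Thus $Z=0$, and $e(t)$ is uncorrelated with $V(s)$ for all $s\leq t$. By
\eqref{voc}, $(e,V)$ consists of Wiener integrals of deterministic functions
and is therefore a centered Gaussian process. The independence follows.
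\end{proof}

For $u\in L^2_\F(0,T;\R^k)$, put $z^u:=x^u-e$. By \eqref{eV},
\begin{equation}\label{e2}
\dd e=Ae\,\dd t+C\,\dd W+\bar C\,\dd\bar W-D\,\dd V,
\end{equation}
so the state and observation equations \eqref{sys} and \eqref{obs} read
\begin{align}
\dd z^u&=(Az^u+Bu+b)\,\dd t+D\,\dd V,\qquad z^u(0)=a,\label{z}\\
\dd y^u&=(Hz^u+h)\,\dd t+K\,\dd V.\label{y}
\end{align}

\begin{proposition}\label{prop:loop}
Assume (H1), and let $\Lambda\in L^\infty(0,T;\R^{k\times n})$.
\begin{enumerate}
\item[(a)] If $u\in L^2_\F(0,T;\R^k)$ satisfies $u=\Lambda z^u+f$ with a
deterministic $f\in L^2(0,T;\R^k)$, then $u$ and $V$ are $\F^u$-progressive.
\item[(b)] We have $\F^0=\F^V$, and
$\E[x^u(t)\,|\,\mathcal F^0_t]=z^u(t)$ for every
$u\in L^2_{\F^0}(0,T;\R^k)$.
\item[(c)] For every $f\in L^2_{\F^0}(0,T;\R^k)$, the rule
$u=\Lambda\widehat x+f$ is well posed. It induces a control in
$L^2_{\F^0}(0,T;\R^k)$, which belongs to $\mathscr U$ if $f$ is
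deterministic.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Solve \eqref{y} for $\dd V$ and substitute in \eqref{z}:
\[
\dd z^u=\big[(F+B\Lambda)z^u+Bf+b-DK^{-1}h\big]\,\dd t+DK^{-1}\dd y^u .
\]
By \eqref{voc}, $z^u$ is $\F^u$-progressive. Hence so are $u$ and
$V=\int_0^\cdot K^{-1}[\dd y^u-(Hz^u+h)\,\dd t]$.

(b) Part (a) with $\Lambda=0$ and $f=0$ gives $\F^V\subset\F^0$. Conversely,
$z^0$ is $\F^V$-adapted by \eqref{z}, and then so is $y^0$ by \eqref{y}.
Thus $\F^0=\F^V$. If $u$ is $\F^0$-progressive, then so is $z^u$, by
\eqref{z}. Since $x^u=z^u+e$, Lemma \ref{lem:e} gives the formula.

(c) Let $x$ be a solution. Its control lies in $L^2_{\F^0}(0,T;\R^k)$ by
Jensen's inequality, so $\widehat x=x-e$ by (b). By \eqref{z}, the process
$z=x-e$ solves the linear equation
\begin{equation}\label{lin}
\dd z=\big[(A+B\Lambda)z+Bf+b\big]\,\dd t+D\,\dd V,\qquad z(0)=a.
\end{equation}
This proves uniqueness. Conversely, by \eqref{voc}, (b) and Doob's
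inequality, \eqref{lin} has a solution
$z\in L^2_{\F^0}(\Omega;C(0,T;\R^n))$. Put $u:=\Lambda z+f$. Adding
\eqref{e2} to \eqref{lin} shows that $z+e=x^u$, and (b) gives
$\E[x^u(t)\,|\,\mathcal F^0_t]=z(t)$. So $x^u$ is a solution. The last
assertion follows from (a).
\end{proof}

In particular, $\Sigma$ is the covariance of the estimation error
$x^u(t)-\E[x^u(t)\,|\,\mathcal F^0_t]$, which is its definition in
\cite{YY}. The constants below are therefore the same as there.

\section{Completion of squares and saddle points}\label{sec:saddle}

\noindent\textbf{Assumption (H2)} $R(t)$ is invertible and $R^{-1}$ is
bounded on $[0,T]$.
\medskip

\noindent Write $\Theta:=B^\top P+S$ and $\nu:=B^\top p+\rho$, and consider
\begin{align}
-\dot P&=PA+A^\top P+Q-\Theta^\top R^{-1}\Theta, & P(T)&=G,\label{P}\\
-\dot p&=A^\top p+Pb+q-\Theta^\top R^{-1}\nu, & p(T)&=g.\label{p}
\end{align}

\noindent\textbf{Assumption (H3)} Equation \eqref{P} has a solution
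$P\in L^\infty(0,T;\mathbb S^n)$.
\medskip

\noindent The linear ODE \eqref{p} then has a unique solution. Note that
$\Theta$ is bounded and $\nu\in L^2(0,T;\R^k)$. Set
\begin{align*}
\Gamma&:=\langle P(0)a,a\rangle+2\langle p(0),a\rangle
+\int_0^T\big\{2\langle p,b\rangle+\tr(DD^\top P)-\langle R^{-1}\nu,\nu\rangle\big\}\,\dd t,\\
\widetilde J&:=\frac12\Big\{\tr\big(G\Sigma(T)\big)+\int_0^T\tr(Q\Sigma)\,\dd t\Big\}.
\end{align*}

\begin{lemma}\label{lem:sq}
Assume (H1)--(H3). For every $u\in L^2_{\F^0}(0,T;\R^k)$,
\begin{equation}\label{sq}
J(u)=\frac\Gamma2+\widetilde J+\frac12\,\E\int_0^T\langle Rv,v\rangle\,\dd t,
\qquad v:=u+R^{-1}(\Theta z^u+\nu).
\end{equation}
\end{lemma}

\begin{proof}
Write $z=z^u$ and $\Phi(t,x):=\langle P(t)x,x\rangle+2\langle p(t),x\rangle$.
By Lemma \ref{lem:e} and Proposition \ref{prop:loop}(b), $e(t)$ is centered
and independent of $(z(t),u(t))$. So every term below that is linear in $e$
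has mean zero. Substituting $x^u=z+e$ in \eqref{J} thus gives
\[
2J(u)=2\widetilde J+\E\,\Phi(T,z(T))+\E\int_0^T\ell(z,u)\,\dd t.
\]
Since $\dd z=(Az+Bu+b+D\bar He)\,\dd t+D\,\dd W$, It\^o's formula gives
\[
\E\,\Phi(T,z(T))=\Phi(0,a)+\E\int_0^T\big\{\langle\dot Pz+2\dot p,z\rangle
+2\langle Pz+p,Az+Bu+b\rangle+\tr(DD^\top P)\big\}\,\dd t.
\]
Finally, by \eqref{P} and \eqref{p},
\begin{align*}
&\langle\dot Pz+2\dot p,z\rangle+2\langle Pz+p,Az+Bu+b\rangle+\ell(z,u)\\
&\qquad=\langle Ru,u\rangle+2\langle u,\Theta z+\nu\rangle
+\langle R^{-1}\Theta z,\Theta z+2\nu\rangle+2\langle p,b\rangle\\
&\qquad=\langle Rv,v\rangle+2\langle p,b\rangle-\langle R^{-1}\nu,\nu\rangle.
\end{align*}
The three identities together give \eqref{sq}.
\end{proof}

\subsection{The explicit-implicit saddle point}

We write $M\gg0$ if $M(t)\geq\delta I$ a.e.\ for some $\delta>0$, and
$M\ll0$ if $-M\gg0$.
\medskip

\noindent\textbf{Condition (I)} $R_{11}\ll0$ and
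$N_2:=R_{22}-R_{21}R_{11}^{-1}R_{21}^\top\gg0$.
\medskip

\noindent By block elimination, this condition implies (H2). The feedback
laws of \cite{YY} are
\begin{equation}\label{laws}
\begin{aligned}
\varphi_1(t,x,u_2)&:=-R_{11}^{-1}\big[R_{21}^\top u_2+\Theta_1x+\nu_1\big],\\
\psi_2(t,x)&:=-N_2^{-1}\big[\Theta_2x+\nu_2-R_{21}R_{11}^{-1}(\Theta_1x+\nu_1)\big].
\end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorem 5.2]{YY}}]\label{thm:main}
Assume (H1), (H3) and Condition (I). Then the mappings \eqref{laws} form a
saddle point in explicit-implicit feedback law form, and
\[
J(u^{\varphi_1,\psi_2})=\frac\Gamma2+\widetilde J .
\]
\end{theorem}

\begin{proof}
(i) \emph{The mappings form an explicit-implicit pair.}
They are affine in $(x,u_2)$, with bounded linear parts and with free terms
in $L^2$. Hence each of the rules \eqref{L1}--\eqref{L3} has the form
$u=\Lambda\widehat x+f$, and $f$ is deterministic in \eqref{L3}. By
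Proposition \ref{prop:loop}(c), all three rules are well posed, and
$u^*:=u^{\varphi_1,\psi_2}\in\mathscr U$. The state $x^{u^*}$ also solves
\eqref{cmf} under \eqref{L1} with $u_2=u_2^*$, and under \eqref{L2} with
$u_1=u_1^*$. By uniqueness,
\begin{equation}\label{attain}
u^{\varphi_1,u_2^*}=u^{u_1^*,\psi_2}=u^*.
\end{equation}
Thus $u_2^*\in\mathscr U_2[\varphi_1]$ and $u_1^*\in\mathscr U_1[\psi_2]$,
and Definition \ref{def:law} is satisfied.

(ii) \emph{The pair is a saddle point.}
Let $u$ be induced by any of the three rules. Then $\widehat x=z^u$, and
Lemma \ref{lem:sq} applies with $Rv=Ru+\Theta\widehat x+\nu$. Take the first
block row of this equation, and then the second row minus
$R_{21}R_{11}^{-1}$ times the first. In view of \eqref{laws}, they read
\[
R_{11}v_1+R_{21}^\top v_2=R_{11}\big[u_1-\varphi_1(\widehat x,u_2)\big],\qquad
N_2v_2=N_2\big[u_2-\psi_2(\widehat x)\big].
\]
Under \eqref{L1}, we have $v_1=-R_{11}^{-1}R_{21}^\top v_2$, so
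$\langle Rv,v\rangle=\langle N_2v_2,v_2\rangle\geq0$. Under \eqref{L2}, we
have $v_2=0$, so $\langle Rv,v\rangle=\langle R_{11}v_1,v_1\rangle\leq0$.
Under \eqref{L3}, both relations hold and $v=0$. Therefore \eqref{sq} gives
\[
J(u^{u_1,\psi_2})\leq\frac\Gamma2+\widetilde J=J(u^*)\leq J(u^{\varphi_1,u_2})
\]
for all square-integrable $\F^0$-progressive $u_1$ and $u_2$. By
\eqref{attain}, equality is attained at $u_1^*$ and at $u_2^*$. This proves
\eqref{sp} and the formula for the value.
\end{proof}

\subsection{The implicit-explicit saddle point}

The companion results \cite[Theorem 5.4 and Corollary 5.5]{YY} follow by
symmetry.
\medskip

\noindent\textbf{Condition (II)} $R_{22}\gg0$ and
$N_1:=R_{11}-R_{21}^\top R_{22}^{-1}R_{21}\ll0$.

\begin{corollary}
Assume (H1), (H3) and Condition (II). Then
\begin{align*}
\psi_1(t,x)&:=-N_1^{-1}\big[\Theta_1x+\nu_1-R_{21}^\top R_{22}^{-1}(\Theta_2x+\nu_2)\big],\\
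\varphi_2(t,x,u_1)&:=-R_{22}^{-1}\big[R_{21}u_1+\Theta_2x+\nu_2\big]
\end{align*}
form a saddle point in implicit-explicit feedback law form, with value
$\Gamma/2+\widetilde J$. If Condition (I) also holds, the two saddle points
induce the same control.
\end{corollary}

\begin{proof}
Exchange the players and replace $J$ by $-J$. Up to the order of the blocks,
this reverses the signs of $R,P,p,\Theta,\nu,\Gamma,\widetilde J$ and leaves
$\Sigma$, $D$ and $\mathscr U$ unchanged. Condition (II) becomes Condition
(I), and \eqref{laws} becomes $(\varphi_2,\psi_1)$. So Theorem
\ref{thm:main} applies. Each saddle control satisfies $v=0$, that is,
$u=-R^{-1}(\Theta\widehat x+\nu)$. By Proposition \ref{prop:loop}(c), this
rule induces only one control.
\end{proof}

\section{Conclusion and further work}\label{sec:concl}

Once the estimation error is defined directly, the theorem of Yu and Yue
follows from two moment equations, variation of constants, and one
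completion of squares. As in \cite{YY}, the solvability of \eqref{P} is
assumed and the controls are adapted to $\F^0$. The argument uses an error
process that is common to the players and free of their controls. Games in
which the players have different observations would need a further idea.

\end{document}
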